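# The Price of a Stale Critic in Adversarial Markov Decision Processes with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When the costs of an episode arrive late, a policy optimization algorithm can evaluate either the policy it played or a more recent one. Delayed OPPO (Lancewicki, Rosenberg and Mansour 2022) evaluates the played policy. With known transitions and full-information feedback its regret is $\widetilde O(H^2\sqrt{K+D})$, where $H$ is the horizon, $K$ is the number of episodes and $D$ is the total delay. This exceeds the known lower bound by a factor of $H$. We show that the factor is unavoidable for every algorithm, randomized or not, that learns from the advantage functions of its played policies. More generally, suppose that feedback has delay $d$ and the evaluated policy is $\tau\le d$ updates old. We prove that the minimax regret with one exact evaluation per episode is
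$$\widetilde\Theta\Big(\min\big\{HK,\ H^2\sqrt{(\tau+1)K}+H^{3/2}\sqrt{dK}\big\}\Big).$$
Thus one unit of staleness costs as much as $H$ units of delay. The lower bound uses an oblivious adversary and polynomially many states.

## 1 Introduction

Delay affects a policy optimization (PO) algorithm in two ways. The algorithm acts without knowing its recent costs, and it updates with value functions of policies that it has already replaced. The first effect is familiar from online learning. The second comes from the dynamics of a Markov decision process (MDP), where the value of an action depends on the policy that follows it. Distributed reinforcement learning systems include corrections for it (Espeholt et al. 2018).

Lancewicki, Rosenberg and Mansour (2022), henceforth LRM, introduced adversarial MDPs with delayed feedback. For known transitions and full information, they prove regret $\widetilde O(H^2\sqrt{K+D})$ for their PO algorithm, Delayed OPPO. Their occupancy-measure algorithm, Delayed O-REPS, attains the optimal $\widetilde O(H\sqrt{K+D})$ but solves a global convex program in every episode. This leaves open whether a better analysis or a better update rule could close the gap.

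We answer this question in an oracle model. The learner names a policy, and a *critic* returns its exact advantage function at every state. The learner may process these answers in any way. In particular, it may randomize and combine information from different states.

Our main result is that the bound of Delayed OPPO is optimal, up to logarithmic factors, among all learners that evaluate their played policies. We also determine how the optimal regret depends on the age of the evaluated policy. Evaluating the current policy improves the delay term by a factor of $\sqrt H$, and no number of evaluations improves it further. Table 1 lists the bounds.

| Access to the MDP | Upper bound | Matching lower bound |
|---|---|---|
| One evaluation, of the played policy | $H^2\sqrt{K+D}$ (LRM) | **Theorem 2** |
| One evaluation, with lag $\tau\le d$ | $H^2\sqrt{(\tau+1)K}+H^{3/2}\sqrt D$ (**Theorem 3**) | **Theorems 1 and 2** |
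| Two or more successive evaluations | $H^{3/2}\sqrt{K+D}$ (**Theorem 4**) | **Theorem 1** |
| Transitions and cost functions | $H\sqrt{K+D}$ (LRM) | LRM |

*Table 1: Regret under a fixed delay $d$, with $D=dK$. We omit constants, logarithmic factors and the trivial bound $HK$. Theorem 4 assumes $K+D\ge H^2\log A$, where $A$ is the number of actions.*

### 1.1 Related work

**Delays in adversarial MDPs.** Work after LRM has concentrated on bandit feedback, using global optimization (Jin et al. 2022; van der Hoeven et al. 2023) or PO (Lancewicki, Rosenberg and Sotnikov 2023; Kulkarni et al. 2026). These papers compare their delay terms with the $\Omega(H\sqrt D)$ bound of LRM. That bound repeats each cost function over a block of episodes, an idea that goes back to Weinberger and Ordentlich (2002).

**Horizon dependence of PO.** The reduction from MDPs to one online learner per state is due to Even-Dar, Kakade and Mansour (2009). It underlies OPPO (Cai et al. 2020; Shani et al. 2020). Jonckheere, Mignacco and Stoltz (2025) run general online learners on oracle advantages and obtain $O(H^2\sqrt{K\log A})$ regret. Our model contains these strategies.

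Li and Tsuchiya (2026) improve the horizon dependence of PO under bandit feedback. Schlisselberg, Cohen and Mansour (2026) improve it under full information. They also identify $H^{3/2}\sqrt K$ as a barrier for bounds that do not depend on the number of states, and for local updates with a shared learning rate. Levy et al. (2026) prove a lower bound for local algorithms that observe returns, and point out that returns can carry signals between states. Our main bound has order $H^2$ and assumes neither locality nor a particular update. Ruling out such signals is the main difficulty in its proof.

**Techniques.** Oracle lower bounds with delayed answers are known in convex optimization (Woodworth et al. 2018). Our instance is a wide version of the classical combination lock. The upper bounds combine the arrival-order analysis of Joulani, György and Szepesvári (2016) with the law of total variance, as used by Azar, Osband and Munos (2017). Theorem 4 uses the mirror-prox step of Nemirovski (2004).

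## 2 Setting

An episodic adversarial MDP has $S$ states, $A\ge2$ actions, horizon $H$, transition function $p=\{p_h\}_{h=1}^H$ and initial state $s_{\rm init}$. An oblivious adversary fixes costs $c^k_h(s,a)\in[0,1]$ and delays $d^k$ for $k\in[K]$. We write $D=\sum_kd^k$.

Let $V^{k,\mu}$ and $Q^{k,\mu}$ be the value function and $Q$-function of a Markov policy $\mu$ under $c^k$. Its *advantage function* is
$$G^{k,\mu}_h(s,a)=Q^{k,\mu}_h(s,a)-V^{k,\mu}_h(s).$$
The learner plays $\pi^k$ in episode $k$, and its regret is
$$\mathcal R_K=\sum_{k=1}^KV_1^{k,\pi^k}(s_{\rm init})-\min_\pi\sum_{k=1}^KV_1^{k,\pi}(s_{\rm init}).$$

**Critic-based learners.** A *critic-based learner* knows the state and action spaces, $H$, $K$ and the delays. It may randomize, and it observes the states and actions of each trajectory without delay. Its only other access to $p$ and the costs is through the critic. Once episode $k+d^k$ has ended, the critic can return the entire table $G^{k,\mu}$ for a policy $\mu$ named by the learner. We call this table an *answer*. Answers are returned one at a time, and simultaneous arrivals are ordered by episode.

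**Lag.** Suppose the learner names one policy $\mu^k$ for each episode $k$. The *lag* of episode $k$ is the number of other answers returned between the naming of $\mu^k$ and its own answer.

Our lower bounds use a fixed delay $d^k=d<K$. For $0\le\tau\le d$, a *lag-$\tau$ learner* names a single policy $\mu^k$ for each $k$, having seen only the answers for episodes up to $k-\tau-1$.

Adding a constant to $Q_h(s,\cdot)$ does not change the update of Delayed OPPO. With known transitions and full information, it is therefore a lag-$d$ learner with $\mu^k=\pi^k$. So are the parallel, pipelined, skipping and doubling variants in LRM.

**Notations.** Logarithms are natural. We write $[x]_a$ for the entrywise clipping of $x$ to $[-a,a]$, $\mathbf 1_b$ for a standard basis vector, and TV for total variation distance. If necessary, we extend a learner arbitrarily to tables that no MDP could produce.

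## 3 Warm-up: any number of evaluations

We first describe the MDPs used in both lower bounds. Fix positive integers $L,m,r$ with $Lr+1\le H/2$, and put $B=A^r$.

**Transitions.** There are $L$ *levels* of $m$ *gates* each. From $s_{\rm init}$, every action leads to a uniformly random gate of level 1. At gate $(\ell,i)$ the agent takes $r$ actions, which spell a *word* $b\in[B]$. The intermediate states record the gate and the prefix spelled so far.

Each gate has a *secret* $\theta_{\ell,i}$, drawn independently and uniformly from $[B]$. Spelling the secret leads to a uniformly random gate of level $\ell+1$, or to an absorbing *goal* if $\ell=L$. Any other word $b$ leads to an absorbing *sink* $z_{\ell,i,b}$. A non-absorbing state follows these rules only at the one step at which it is reachable. At other steps, all its actions are self-loops. There are at most $2LmB+2$ states.

**Costs.** In episode $k$ each sink has a *score* $y^k(z)\in[-3,3]$, and the goal has score 0. During the last $H'=H-Lr-1\ge H/2$ steps, every action at an absorbing state $z$ costs $\frac12+\frac16y^k(z)$. All other costs are zero.

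For a policy $\mu$, let $\mu_{\ell,i}$ be the law of the word that it spells at gate $(\ell,i)$. Its probability of passing level $\ell$ after entering it is
$$\alpha_\ell(\mu)=\frac1m\sum_i\mu_{\ell,i}(\theta_{\ell,i}).$$
Let $u^k_\ell(\mu)$ be its expected final score from a uniform gate of level $\ell$. Then $u^k_{L+1}=0$ and
$$u^k_\ell(\mu)=\frac1m\sum_i\langle\mu_{\ell,i},W^k_{\ell,i}\rangle,\qquad W^k_{\ell,i}(b)=\begin{cases}y^k(z_{\ell,i,b})&b\ne\theta_{\ell,i},\\ u^k_{\ell+1}(\mu)&b=\theta_{\ell,i}.\end{cases}$$

We use three properties of this construction.

**(P1)** The policy that spells all the secrets has score 0. Hence $\mathcal R_K\ge\frac{H'}6\sum_ku_1^k(\pi^k)$.

**(P2)** The answer $G^{k,\mu}$ can be computed, without the secrets, from $\mu$ and the vectors $W^k_{\ell,i}$, each given up to an additive constant. Indeed, within a gate every $Q$-value is $H'/2$ plus $H'/6$ times an average of $W^k_{\ell,i}$ whose weights depend only on $\mu$. Elsewhere all actions have the same effect, so the advantages vanish.

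**(P3)** Trajectories reveal few secrets. For each episode and level, draw in advance the gate that the agent will enter if it reaches that level. Call these gates *exposed*. There are at most $K$ of them per level. Let the *seed* consist of these draws, the exposed secrets, and the randomness used by the learner and for sampling actions. Every trajectory is a function of the seed and the played policy. Thus all decisions are functions of the seed and the answers received so far. Given the seed, the unexposed secrets remain independent and uniform.

A *hint* for a gate is a random vector in $\{0,1\}^B$ with independent entries. The entry at the secret has mean $\frac12-\epsilon$, and the others have mean $\frac12$. Given the secrets, all hints are drawn independently. Relative to fair bits, the likelihood ratio of one hint has second moment $1+4\epsilon^2$. The following standard bound limits what can be inferred from such data.

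**Lemma 1.** *Let $\vartheta$ be uniform on a set of size $M$, and let the data have law $P_\vartheta$. Suppose that for some law $P_0$, every ratio $Z_b=dP_b/dP_0$ satisfies $\mathbb E_0Z_b^2\le\Lambda$. Then every probability vector $\phi$ computed from the data satisfies*
$$\mathbb E\,\phi(\vartheta)\le\min\Big\{\sqrt{\Lambda/M},\ \ 1/M+\sqrt{(\Lambda-1)/M}\Big\}.$$

*Proof.* We have $\mathbb E\phi(\vartheta)=\frac1M\mathbb E_0\sum_b\phi(b)Z_b$. Apply Cauchy–Schwarz and $\sum_b\phi(b)^2\le1$. For the second bound, first write $Z_b=1+(Z_b-1)$. ∎

**Theorem 1.** *Let $H\ge4$ and $0\le d<K$. For every critic-based learner, with any number of evaluations, there are an MDP with at most $4AHK$ states and a fixed cost sequence such that, under delay $d$,*
$$\mathbb E[\mathcal R_K]=\Omega\Big(\min\big\{HK,\ H^{3/2}\sqrt{(K+D)\log A}\big\}\Big).$$

*Proof.* Set $r=1$, $m=2K$, $N=\lfloor K/(d+1)\rfloor$, $L=\min\{\lfloor H/2\rfloor-1,N\}$ and $n=\lfloor N/L\rfloor$. Let $\epsilon=\min\{\frac12,\sqrt{\log A/(32n)}\}$.

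Form $L$ consecutive phases, each consisting of $n$ blocks of $d+1$ episodes. The phases cover at least $K/4$ episodes, and all later scores are zero. In each block of phase $\ell$, draw a hint $x_i$ for every gate $(\ell,i)$ and put $\bar x=\frac1m\sum_ix_i(\theta_{\ell,i})$. Throughout the block, use the scores
$$y(z_{j,i,b})=\begin{cases}\frac12-\bar x&j<\ell,\\ x_i(b)-x_i(\theta_{\ell,i})&j=\ell,\\ 0&j>\ell.\end{cases}$$

Fix any evaluated policy $\mu$. At levels after $\ell$ we have $W=0$. At level $\ell$, the vector $W_{\ell,i}$ equals $x_i$ up to a constant, and $u_\ell+\bar x=\frac1m\sum_i\langle\mu_{\ell,i},x_i\rangle$. At earlier levels, $W+\bar x$ is therefore determined by $\mu$, the hints and the secrets of levels before $\ell$. By (P2), the same holds for the answer.

Now take an episode $k$ of phase $\ell$ and an unexposed gate $(\ell,i)$. Condition on the seed and on the secrets and hints of all other gates. Then $\pi^k_{\ell,i}$ is a function of the $n$ hints for this gate. Lemma 1 applies with
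$$\Lambda=(1+4\epsilon^2)^n\le A^{1/8}\le1+(A-1)/8,$$
and gives
$$\mathbb E\,\pi^k_{\ell,i}(\theta_{\ell,i})\le\frac1A+\sqrt{\frac{A-1}{8A}}\le\frac34.$$
At least half of the gates are unexposed, so $\mathbb E\alpha_\ell(\pi^k)\le\frac78$.

Given the secrets, $\pi^k$ is independent of the hints of its own block. Every reachable sink at a level up to $\ell$ has mean score $\epsilon$. The policy ends in such a sink with probability at least $1-\alpha_\ell(\pi^k)$. By (P1),
$$\mathbb E[\mathcal R_K]\ge\frac H{12}\cdot\frac K4\cdot\frac\epsilon8.$$
Since $n\le\max\{1,5K/(H(d+1))\}$, this is the claimed bound. Some fixed choice of secrets and costs attains at least this average. ∎

## 4 The price of a stale critic

The warm-up tests one level at a time. We gain another factor of about $\sqrt H$ by testing all levels in every episode. From now on, let
$$U=4AHK,\qquad \iota=1+\log_A\big((\tau+1)\log U\big).$$
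Note that $\iota$ grows only doubly logarithmically with $H$ and $K$.

### 4.1 The lower bound

**Theorem 2.** *Let $H\ge4$ and $0\le\tau\le d<K$. For every lag-$\tau$ learner there are an MDP with at most $U^{24}$ states and a fixed cost sequence such that, under delay $d$,*
$$\mathbb E[\mathcal R_K]=\Omega\Big(\min\big\{HK,\ H^2\sqrt{(\tau+1)K\log(A)/\iota}\big\}\Big).$$

For $\tau=d$ the second term is $\widetilde\Omega(H^2\sqrt{K+D})$, which matches Delayed OPPO. The bound of Delayed O-REPS depends only logarithmically on $S$, so it remains $\widetilde O(H\sqrt{K+D})$ on these instances.

*Proof sketch.* Divide the episodes into blocks of length $\tau+1$. In each block, draw one hint for every gate, and write $x^k_{\ell,i}$ for the hint used in episode $k$. In each episode, also draw independent vectors $w^k_{\ell,i}\sim\mathcal N(0,\sigma^2I_B)$. Put $\xi^k_{\ell,i}=x^k_{\ell,i}+[w^k_{\ell,i}]_{1/2}$ and
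$$y^k(z_{\ell,i,b})=\epsilon(L-\ell)+\xi^k_{\ell,i}(b)-\xi^k_{\ell,i}(\theta_{\ell,i}).\tag{1}$$
A reachable sink of level $\ell$ has mean score $\epsilon(L-\ell+1)$. Passing one level gains only $\epsilon$, while failing at level 1 loses $\epsilon L$.

Define the *shift* of a level and the *view* of a gate by
$$\delta^k_\ell=u^k_{\ell+1}(\mu^k)-\epsilon(L-\ell),\qquad v^k_{\ell,i}=\xi^k_{\ell,i}+\delta^k_\ell\mathbf 1_{\theta_{\ell,i}}.\tag{2}$$
For every word $b$, including the secret,
$$W^k_{\ell,i}(b)=v^k_{\ell,i}(b)+\epsilon(L-\ell)-\xi^k_{\ell,i}(\theta_{\ell,i}).\tag{3}$$
By (P2), the answer is a function of $\mu^k$ and the views.

The difficulty is that the learner influences the shifts. It could vary its policy at later levels and watch which coordinate of a view moves. Averaging over many gates makes the random part of a shift negligible. Any larger shift requires guessing a noticeable fraction of the secrets at the next level. When $B$ is large this is unlikely, provided that the shifts are small enough for the Gaussian noise to hide them.

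These last two statements depend on each other. We break the circle by analyzing a process in which the shifts are clipped, and then proving that with probability at least $3/4$ no clipping occurs. The full proof is in Appendix A. ∎

### 4.2 A matching algorithm

The matching algorithm is Delayed OPPO with a more recent choice of the evaluated policy.

> **Algorithm 1: Refreshed OPPO**
>
> Initialize $\nu$ to the uniform policy.
>
> 1. In episode $k$, play the current policy: $\pi^k=\nu$.
> 2. At some moment between the start of episode $k$ and the return of its answer, name the current policy: $\mu^k=\nu$.
> 3. Whenever an answer $G$ is returned, update $\nu_h(a|s)\propto\nu_h(a|s)\exp(-\eta G_h(s,a))$ for all $(s,h)$.

Naming $\mu^k$ at the first permitted moment gives Delayed OPPO. Naming it at the last gives lag zero, with the same number of evaluations.

**Theorem 3.** *Let the delays be arbitrary with total $D$, and suppose that all lags are at most $\tau$. With $\eta=\sqrt{\log A/(H^2(\tau+1)K+HD)}$, Algorithm 1 guarantees*
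$$\mathcal R_K\le2H^{3/2}\sqrt{\big(H(\tau+1)K+D\big)\log A}.$$

*Proof sketch.* Split the regret into (A), the loss from playing $\pi^k$ instead of $\mu^k$, and (B), the regret of the policies $\mu^k$. Term (B) depends only on the lag and is at most $H\log A/\eta+\eta H^3(\tau+1)K$. Term (A) is measured along the learner's own trajectories, where the squared advantages sum to $O(H^2)$ in expectation. One update therefore moves the trajectory law by at most $\eta H$, and (A) is at most $\eta H^2D$. The full proof is in Appendix B. ∎

**Corollary 1.** *Let $H\ge4$ and $0\le\tau\le d<K$. On MDPs with at most $U^{24}$ states, the minimax expected regret of lag-$\tau$ learners under delay $d$ is*
$$\min\Big\{HK,\ H^{3/2}\sqrt{\big(d+H(\tau+1)\big)K\log A}\Big\},$$
*up to a factor $O(\sqrt\iota)$.*

The corollary follows by combining Theorems 1–3. It is tight up to a constant whenever $(\tau+1)\log U$ is at most a fixed power of $A$.

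At lag zero, a delay of up to $H$ episodes changes this rate by only a constant factor. In particular, the usual block reduction, which multiplies a non-delayed lower bound by $\sqrt{d+1}$, fails for learners with one evaluation per episode. Repeating a cost function gives the learner further evaluations of it.

## 5 Additional results and open problems

**A second evaluation.** The term $H^2\sqrt K$ remains at lag zero, because $\mu^k$ is still chosen without knowledge of $c^k$. One more evaluation removes it. When the feedback of episode $k$ arrives, set
$$\mu^k\propto\nu\exp(-\eta G^{k,\nu}),\qquad \nu'\propto\nu\exp(-\eta G^{k,\mu^k}),\tag{4}$$
and replace $\nu$ by $\nu'$. As before, $\nu$ starts uniform and the current $\nu$ is played.

**Theorem 4.** *Let the delays be arbitrary with $K+D\ge H^2\log A$. With $\eta=\sqrt{\log A/(H(K+D))}$, update (4) guarantees $\mathcal R_K\le3H^{3/2}\sqrt{(K+D)\log A}$.*

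By Theorem 1, further evaluations can improve the worst case by only a constant factor.

**Scope.** Our lower bounds concern access through advantage functions. They do not apply to methods that also read the values $V$, compute occupancy measures, or propagate bonuses through the model (Luo, Wei and Lee 2021). The number of states in our instances grows polynomially with $K$. We do not know whether this growth, or the factor $\sqrt\iota$, is necessary.

## Appendix A: Full proof of Theorem 2

### A.1 Parameters and shifts

Set
$$\sigma=\frac1{40\log U},\qquad \rho=\frac\sigma{\sqrt K},\qquad r=\Big\lceil8\log_A\frac{\sqrt{\tau+1}}\sigma\Big\rceil,\qquad B=A^r,\qquad t=B^{1/8}.$$
Then $r=O(\iota)$, so it suffices to prove the theorem with $r$ in place of $\iota$. If $H<4r$, then $H^2/\sqrt r\le2H^{3/2}$ and Theorem 1 already gives the claim.

Assume $H\ge4r$, and set
$$L=\Big\lfloor\frac{H/2-1}r\Big\rfloor,\qquad m=U^6,\qquad n=\lceil\log_2U\rceil,$$
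$$N=\Big\lceil\frac K{\tau+1}\Big\rceil,\qquad \epsilon=\min\Big\{\frac1{2L},\sqrt{\frac{\log t}N}\Big\}.$$
Since $U\ge32$ and $K\le U/32$, these choices satisfy
$$L\ge\frac H{8r},\qquad KL\le\frac U{16},\qquad U^{-2}\le\rho\le\frac12,\qquad t\ge\frac{\sqrt{\tau+1}}\sigma\ge100,\qquad B\le U^{17}.$$
Hence there are at most $U^{24}$ states, and the scores (1) lie in $[-3,3]$. Moreover, $\epsilon/\rho\le t\sqrt{\log t}$. As $t\ge100$, this gives
$$7t^{-2}(\rho+\epsilon)\le\rho/2.\tag{5}$$

We need two formulas for the shifts. Omitting the episode index, define
$$g_{\ell,i}=\langle\mu_{\ell,i},v_{\ell,i}\rangle-v_{\ell,i}(\theta_{\ell,i})-\epsilon,$$
$$Y_\ell=\frac1m\sum_i\Big(\langle\mu_{\ell,i},\xi_{\ell,i}\rangle-\xi_{\ell,i}(\theta_{\ell,i})-\epsilon\big(1-\mu_{\ell,i}(\theta_{\ell,i})\big)\Big).$$
Average (3) over $i$ and $b\sim\mu_{\ell,i}$, and substitute $\xi_{\ell,i}(\theta_{\ell,i})=v_{\ell,i}(\theta_{\ell,i})-\delta_\ell$. This gives $\delta_{\ell-1}=\delta_\ell+\frac1m\sum_ig_{\ell,i}$. Since $\delta_L=0$,
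$$\delta_\ell=\frac1m\sum_{j>\ell}\sum_ig_{j,i}.\tag{6}$$
Writing the same average in terms of $\xi$ gives
$$\delta_{\ell-1}=Y_\ell+\alpha_\ell(\mu)(\delta_\ell-\epsilon).\tag{7}$$

### A.2 The clipped process

The *clipped process* uses the same secrets, seed, hints and Gaussian vectors as the real interaction. It takes $\xi=x+w$, without clipping $w$. In each episode it generates views for $\ell=L,\dots,1$ by
$$\bar\delta_\ell=\Big[\frac1m\sum_{j>\ell}\sum_i[g_{j,i}]_3\Big]_\rho,\qquad v_{\ell,i}=\xi_{\ell,i}+\bar\delta_\ell\mathbf 1_{\theta_{\ell,i}}.\tag{8}$$
The learner receives the answers that (P2) computes from $\mu^k$ and these views. Its policies are thus functions of the seed and the views.

**Lemma 2.** *Fix $k$ and $\ell$, and let $\nu$ be either $\pi^k$ or $\mu^k$. In the clipped process,*
$$\Pr\big[\alpha_\ell(\nu)>7t^{-2}\big]\le1/U.$$

*Proof.* Condition on the seed. Fix a set $J$ of $n$ unexposed gates of level $\ell$, and condition also on all secrets outside $J$. For $b\in[B]^J$, let $P_b$ be the joint law of all hints and views when $\theta_J=b$.

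Define $P_0$ by changing the process in three ways for the gates in $J$:

- Their hints are fair bits.
- Their views receive no shift.
- Their terms $[g_{\ell,i}]_3$ are omitted from (8).

This law does not depend on $\theta_J$.

To compare $P_b$ with $P_0$, reveal all hints first. They contribute a factor $(1+4\epsilon^2)^{nN}\le t^{4n}$ to the second moment of the likelihood ratio.

Then reveal the views episode by episode, in decreasing order of level. Given the data revealed so far, the views at level $j$ are Gaussian with covariance $\sigma^2I$ under both laws. Their means compare as follows:

- For $j>\ell$, the means agree.
- For $j=\ell$, they differ by at most $\rho$ in each of $n$ coordinates.
- For $j<\ell$, they differ by at most $3n/m$ in each of $m$ coordinates, since clipping is 1-Lipschitz.

A difference $\Delta$ between the means contributes a conditional second moment $\exp(\|\Delta\|_2^2/\sigma^2)$. By successive conditioning, the views contribute at most
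$$\exp\Big(\frac K{\sigma^2}\Big(n\rho^2+\frac{9Ln^2}m\Big)\Big)\le\exp\Big(n+\frac{9Ln^2}{U^2}\Big)\le e^{2n}.$$

Apply Lemma 1 with $M=B^n=t^{8n}$, $\Lambda=e^{2n}t^{4n}$ and $\phi(b)=\prod_{i\in J}\nu_{\ell,i}(b_i)$. We obtain
$$\mathbb E\prod_{i\in J}\nu_{\ell,i}(\theta_{\ell,i})\le(et^{-2})^n.$$

We finish with a moment argument in the style of Schmidt, Siegel and Srinivasan (1995). Let $X$ be the sum of $\nu_{\ell,i}(\theta_{\ell,i})$ over unexposed gates. Each term lies in $[0,1]$. Hence the sum of the products over ordered $n$-tuples of distinct unexposed gates is at least $(X-n)_+^n$. It follows that $\mathbb E(X-n)_+^n\le(met^{-2})^n$.

By Markov's inequality, $X\le n+2met^{-2}$ except with probability $2^{-n}\le1/U$. In that case
$$\alpha_\ell(\nu)\le\frac{X+K}m\le2et^{-2}+U^{-5}\le7t^{-2},$$
where we used $t^2\le U^{17/4}$. ∎

### A.3 Failure events

Define the following events in the clipped process:

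- $F_1$: some entry of some $w^k_{\ell,i}$ exceeds $\frac12$ in absolute value.
- $F_2$: $|Y^k_\ell|>\rho/2$ for some $k,\ell$.
- $F_3$: $\alpha_\ell(\mu^k)>7t^{-2}$ or $\alpha_1(\pi^k)>7t^{-2}$ for some $k,\ell$.

**Lemma 3.** *With probability at least $3/4$, none of these events occurs. In that case the clipped process and the real interaction have the same views and policies.*

*Proof.* The Gaussian tail bound gives
$$\Pr[F_1]\le2KLmB\,e^{-1/(8\sigma^2)}\le U^{24}e^{-200\log^2U}\le\tfrac1{16}.$$

For $F_2$ we use the lag. The policy $\mu^k$ depends only on the seed and on answers from earlier blocks. Given the secrets, it is therefore independent of $\xi^k$. Conditioned on the secrets and $\mu^k$, the $m$ summands of $Y^k_\ell$ are independent and centered. Each has variance at most
$$\|\mu^k_{\ell,i}-\mathbf 1_{\theta_{\ell,i}}\|_2^2\,\big(\tfrac14+\sigma^2\big)\le1.$$
Chebyshev's inequality gives $\Pr[F_2]\le4KL/(m\rho^2)\le\frac1{16}$.

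Lemma 2 gives $\Pr[F_3]\le K(L+1)/U\le\frac18$. The three bounds sum to $\frac14$.

Now suppose that no failure event occurs, and that the two processes have the same views before episode $k$. They then have the same $\pi^k$, $\mu^k$ and $\xi^k$, and hence the same $Y^k_\ell$ and $\alpha_\ell(\mu^k)$.

Start from $\delta^k_L=0$. If the real shift satisfies $|\delta^k_\ell|\le\rho$, then (7) and (5) give
$$|\delta^k_{\ell-1}|\le\rho/2+7t^{-2}(\rho+\epsilon)\le\rho.$$
So all real shifts lie in $[-\rho,\rho]$, and $|g^k_{\ell,i}|\le2+\rho+\epsilon\le3$. By (2) and (6), the real views satisfy recursion (8). That recursion determines the views, so the processes also agree in episode $k$. Induction on $k$ completes the proof. ∎

### A.4 Bounding the regret

By Lemma 3, the real interaction satisfies
$$\mathbb E\alpha_1(\pi^k)\le7t^{-2}+\tfrac14\le\tfrac12.$$
Since $d\ge\tau$, the policy $\pi^k$ is independent of $\xi^k$ given the secrets. The clipped Gaussian vectors are centered. Thus each reachable sink of level $\ell$ has conditional mean score $\epsilon(L-\ell+1)\ge0$.

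Keeping only the sinks of level 1 gives $\mathbb E u_1^k(\pi^k)\ge\epsilon L/2$. Now use (P1), together with $L\ge H/(8r)$, $\log t=r\log(A)/8$ and $N\le2K/(\tau+1)$:
$$\mathbb E[\mathcal R_K]\ge\frac{HK\epsilon L}{24}\ge\min\Big\{\frac{HK}{48},\ \frac{H^2}{768}\sqrt{\frac{(\tau+1)K\log A}r}\Big\}.$$
The secrets and costs were drawn without reference to the learner. Some fixed realization therefore attains at least this expected regret. ∎

## Appendix B: Full proofs of Theorems 3 and 4

We use the performance difference identity (Kakade and Langford 2002). For any cost function and policies $\mu,\pi$,
$$V_1^\mu(s_{\rm init})-V_1^\pi(s_{\rm init})=\sum_h\mathbb E^\pi\big\langle Q_h^\mu(s_h,\cdot),\mu_h(\cdot|s_h)-\pi_h(\cdot|s_h)\big\rangle.\tag{9}$$
It also holds from any other state and step, and with $G^\mu$ in place of $Q^\mu$.

Consider an update $\nu'\propto\nu e^{-\eta g}$ at a single state. For any distributions $\mu,\pi$ on the actions, expanding the logarithms gives
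$$\eta\langle g,\mu-\pi\rangle={\rm KL}(\pi\|\nu)-{\rm KL}(\pi\|\nu')+{\rm KL}(\mu\|\nu')-{\rm KL}(\mu\|\nu).\tag{10}$$
If the entries of $g$ lie in an interval of length $R$, Hoeffding's lemma and Pinsker's inequality give
$${\rm KL}(\nu\|\nu')\le\eta^2R^2/8,\qquad {\rm TV}(\nu,\nu')\le\eta R/4.\tag{11}$$

**Lemma 4.** *Let $\eta H\le1$, and let the policies $\nu,\mu$ be within TV distance $1/(4H)$ at every state and step. Put $\nu'\propto\nu\exp(-\eta G^{k,\mu})$. From any starting state and step, the trajectory laws of $\nu$ and $\nu'$ are within TV distance $\eta H$.*

*Proof.* Write $G=G^{k,\mu}$, and regard $f=G^2\le H^2$ as a cost function. Under $\mu$, the variables $G_h(s_h,a_h)$ are among the increments of the Doob martingale of the remaining $c^k$-cost. That cost lies in $[0,H]$, so $\mathbb E^\mu\sum_hf_h\le H^2/4$ from any starting point.

The $Q$-function of $\mu$ for $f$ therefore lies in $[0,5H^2/4]$. By (9),
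$$\mathbb E^\nu\sum_hf_h\le\frac{H^2}4+H\cdot\frac1{4H}\cdot\frac{5H^2}4\le H^2.$$
At each state, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$${\rm KL}(\nu\|\nu')=\log\mathbb E_\nu e^{-\eta(G-\mathbb E_\nu G)}\le\eta^2\mathbb E_\nu G^2.$$
By the chain rule, the divergence between the trajectory laws is at most $\eta^2H^2$. Pinsker's inequality finishes the proof. ∎

For the analysis, let the algorithm continue to process outstanding feedback after episode $K$. Let $o^k$ be the number of other episodes processed between the start of episode $k$ and its own update.

Each processing position is occupied by exactly one episode. Hence the number of updates preceding an episode's own update, summed over episodes, is $\sum_k(k-1)$. The number made before episode $k$ starts is $k-1-|\{j<k:j+d^j\ge k\}|$. Subtracting gives
$$\sum_ko^k=\sum_k\big|\{j<k:j+d^j\ge k\}\big|\le D.\tag{12}$$

Fix an optimal comparator $\pi$. With all values taken at $s_{\rm init}$, write
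$$\mathcal R_K=\underbrace{\sum_k\big(V_1^{k,\pi^k}-V_1^{k,\mu^k}\big)}_{(A)}+\underbrace{\sum_k\big(V_1^{k,\mu^k}-V_1^{k,\pi}\big)}_{(B)}.$$

### B.1 Proof of Theorem 3

We show that
$$\mathcal R_K\le\frac{H\log A}\eta+\eta H^3(\tau+1)K+\eta H^2D.$$
The stated choice of $\eta$ then gives the theorem. We may assume $\eta H^2(\tau+1)\le1$, since otherwise the middle term exceeds $HK$.

**Bounding term (A).** Just before the answer for episode $k$ is processed, the current policy is at most $\tau$ updates past $\mu^k$. By (11), the two policies are within $\tau\eta H/4\le1/(4H)$ at every state. So Lemma 4 applies to every update.

At most $o^k$ updates separate $\pi^k$ from $\mu^k$, and the cost of a trajectory lies in $[0,H]$. By (12), $(A)\le\eta H^2D$.

**Bounding term (B).** Fix a state and a step. Let $g^k$ be the answer for episode $k$ there, and let $\nu^k_+$ be the action distribution just after the corresponding update. Apply (10) with $\mu=\nu^k_+$, and sum in processing order:
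$$\sum_k\langle g^k,\nu^k_+-\pi\rangle\le\frac{\log A}\eta.$$
At most $\tau+1$ updates separate $\mu^k$ from $\nu^k_+$. By (11),
$$\langle g^k,\mu^k-\nu^k_+\rangle\le(\tau+1)\eta H^2/4.$$
Substituting both bounds into (9) gives $(B)\le H\log A/\eta+\eta H^3(\tau+1)K$. ∎

### B.2 Proof of Theorem 4

The assumption gives $\eta^2H^3\le1$. Consider one update (4). By Lemma 4, the trajectory laws of $\nu$ and $\mu^k$ are within $\eta H$ from every starting point. Hence
$$\|Q^{k,\mu^k}-Q^{k,\nu}\|_\infty\le\eta H^2.$$
Since $\nu'\propto\mu^k\exp\big(-\eta(Q^{k,\mu^k}-Q^{k,\nu})\big)$, inequality (11) gives, at every state,
$${\rm KL}(\mu^k\|\nu')\le\eta^4H^4/2\le\eta^2H/2.\tag{13}$$

**Bounding term (A).** By (13), the chain rule and Pinsker's inequality, the trajectory laws of $\mu^k$ and $\nu'$ are within $\eta H/2$. A complete update therefore moves the trajectory law by at most $\frac32\eta H$. The policy $\mu^k$ is obtained from $\pi^k$ by $o^k$ complete updates followed by the first half of (4). By (12),
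$$(A)\le\eta H^2\big(K+\tfrac32D\big).$$

**Bounding term (B).** Apply (10) with $\mu=\mu^k$, use (13), and sum in processing order. By (9),
$$(B)\le\frac{H\log A}\eta+\frac{\eta H^2K}2.$$

Altogether $\mathcal R_K\le H\log A/\eta+\frac32\eta H^2(K+D)$, and the choice of $\eta$ completes the proof. ∎
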